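# A Counting Argument for the Degrees of Inferability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kummer and Stephan determined when one oracle learns at least as much as another in two cases: for recursively enumerable oracles, and for oracles that may be queried only finitely often. We give a short common proof of the two characterizations, for all of their inference criteria. It rests on one learner, which counts the data lying outside a given set and outputs the count as its conjecture.

## 1 Introduction

An oracle can help a machine to learn programs for recursive functions from their values. Comparing oracles by the classes they make learnable leads to the degrees of inferability [6, 7, 8]. Adleman and Blum [1] showed that the oracles which EX-learn all recursive functions are the high ones. Cholak et al. [6] showed that on low r.e. sets the EX- and BC-degrees agree with the Turing degrees.

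The main result of Kummer and Stephan [9] has two parts, Theorems 5.5 and 7.1 of their paper. Each holds for EX-, BC-, LIMEX- and team inference.

- If $A,B\ge_T K$ and only finitely many queries are allowed, then $B$ learns every class that $A$ learns iff $A\le_T B$ or $K'\le_T B$.
- If $A,B$ are r.e. and queries are unrestricted, then $B$ learns every class that $A$ learns iff $A\le_T B$ or $B$ is high.

The only earlier proofs known to us are those in [9]. The first part is proved there by jump inversion, elimination of queries to $K$, Martin's domination theorem, a three-part diagonalization, and an induction on the size of the team. The second part uses different witness classes. They are built from the functions of finite support and a tree pruned by the modulus of $A$, with a further, iterated tree for teams.

We prove both parts in full without these tools. The witness is the class of functions whose number of values outside $A$ is one of their own indices. A single inequality, Lemma 5.3, covers both parts, all criteria and all team sizes. Each theorem follows from it in a few lines.

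Several ingredients come from earlier work. Self-describing functions and locking strings go back to Blum and Blum [4]; see [5, 12] for diagonalization against BC-learners and teams. From [9] we take the mindchange conditions, the locking of team members on shrinking sets of extensions, the choice of a string at which as many members as possible are locked, and the recursive approximation of a $B$-recursive extension function. Working against all finite guesses at an oracle comes from [7, 9]. The minimal choice of a finite parameter in Section 6 resembles the proof of the Nonspeedup Theorem [3]. What we add is the counting class, the recovery of $A$ from the number of locked machines, and the use of Lemma 3.2 in place of the domination arguments.

## 2 Definitions and notation

**Notation 2.1** We follow Soare [13]. Thus $\varphi_e$ is the $e$-th partial recursive function in an acceptable numbering, $W_e$ is its domain, and $K$ is the halting problem. For an r.e. set $B$, the finite set enumerated in $s$ steps is $B_s$. A set $B$ is *high* if $K'\le_T B'$. We write $REC$ for the class of total recursive functions, $FIN=\{i: W_i\text{ is finite}\}$ and $TOT=\{e:\varphi_e\text{ is total}\}$.

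Strings are finite sequences of natural numbers. The prefix relation is $\preceq$, and $\prec$ is its strict version. For an *alphabet* $\Gamma\subseteq\omega$, the sets $\sigma\Gamma^*$, $\sigma\Gamma^+$ and $\sigma\Gamma^\omega$ consist of the finite, the proper finite and the infinite extensions of $\sigma$ by letters from $\Gamma$. The letter $\beta$ is reserved for binary strings, and $\beta\prec B$ means that $\beta$ is a prefix of the characteristic function of $B$.

**Definition 2.2** Let $M$ be a machine which, with oracle $B$, outputs a number on every string, and let $f\in REC$.

- $M^B$ *EX-infers* $f$ if $M^B(f\restriction x)$ converges to some $e$ with $\varphi_e=f$.
- $M^B$ *LIMEX-infers* $f$ if $M^B(f\restriction x)$ converges to some $e$ with $\varphi_e^K=f$.
- $M^B$ *BC-infers* $f$ if $\varphi_{M^B(f\restriction x)}=f$ for almost all $x$.

Let $C$ be one of these criteria. A class $S\subseteq REC$ is in $[1,n]C[B]$ if there is a *team* of $n$ machines with oracle $B$ such that each $f\in S$ is $C$-inferred by some member. For $[1,n]C[B*]$ we also demand that this member query only finitely many numbers on the prefixes of $f$. For $n=1$ we write $C[B]$ and $C[B*]$.

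Programs translate effectively into $K$-programs. Hence $EX[B]$ is contained in every $[1,n]C[B]$, and $EX[B*]$ in every $[1,n]C[B*]$.

In [9] machines must be total with every oracle. This gives the same classes: on input $\sigma$, spend $|\sigma|$ steps running $M$ on the successive prefixes of $\sigma$, and repeat the last output obtained, or output $0$ if there is none.

## 3 Facts and previous results

We use only the following textbook results without proof [13, Chapters II–IV].

- *Recursion Theorem.* If $f_0,f_1,\dots$ are uniformly recursive, then $\varphi_e=f_e$ for infinitely many $e$.
- *Limit Lemma.* Every set recursive in $B'$ is the pointwise limit of a $B$-recursive approximation.
- *Post's Theorem.* Every $\Sigma_2^B$ set is r.e. in $B'$.
- $FIN$ is r.e. in $K$, and $FIN\equiv_T TOT\equiv_T K'$.

The easy directions of the two theorems are known [1, 7]. We include the argument.

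**Lemma 3.1**

(a) *If $A\le_T B$, then $[1,n]C[A]\subseteq[1,n]C[B]$ and $[1,n]C[A*]\subseteq[1,n]C[B*]$.*

(b) *If $B$ is high, then $REC\in EX[B]$. If $K'\le_T B$, then $REC\in EX[B*]$.*

**Proof:** (a) Answer each query to $A$ by a fixed reduction to $B$.

(b) If $B$ is high, let $t(e,s)$ be a $B$-recursive approximation to $TOT(e)$. On a string $\sigma$ of length $s$, test $e=0,\dots,s$ in turn. Output the first $e$ such that $t(e,s)=1$ and no $x<s$ has $\varphi_{e,s}(x)\downarrow\ne\sigma(x)$; output $0$ if there is none. On long prefixes of $f\in REC$, the least index $e_0$ of $f$ passes the test and all smaller numbers fail.

If $K'\le_T B$, take $t(e,s)=TOT(e)$. Then $e_0$ passes whenever it is tested, so only $TOT(0),\dots,TOT(e_0)$ are ever consulted. ∎

The weakness of an oracle will be used only through the following observation.

**Lemma 3.2** *Let $K\le_T X$ and $K'\not\le_T X$. If $FIN\subseteq P$ and $\overline P$ is r.e. in $X$, then $W_i$ is infinite for some $i\in P$.*

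**Proof:** Otherwise $P=FIN$. Then $FIN$ and its complement are both r.e. in $X$, so $K'\le_T X$. ∎

## 4 Technical outline

**Definition 4.1** For a string or function $f$, let $N_A(f)$ be the number of positions $x$ with $f(x)\notin A$. Put
$$S_A=\{f\in REC: N_A(f)\text{ is finite and }\varphi_{N_A(f)}=f\},$$
$$S_A^*=\{f\in S_A: f\text{ has finite range}\}.$$

The learner $\sigma\mapsto N_A(\sigma)$ queries only the values it sees. It shows that
$$S_A\in EX[A]\qquad\text{and}\qquad S_A^*\in EX[A*].$$

Suppose that a team with a weak oracle $B$ learns such a class. We shall count how many members can be locked simultaneously when all further data come from an alphabet $\Gamma\subseteq A$. Adding a letter $a\notin A$ to the alphabet must lower this number. Otherwise we could announce an index by repeating $a$, without unlocking any member, and then defeat the remaining members with letters from $\Gamma$. So membership in $A$ can be read off from the behaviour of the team.

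## 5 Locked machines

Fix a criterion $C\in\{EX,LIMEX,BC\}$ and a finite team with oracle $B$. Throughout this section we are in one of two cases.

**(F)** $K\le_T B$ and $K'\not\le_T B$, and "infers" means $C$-infers with finitely many queries.

**(R)** $B$ is r.e. and not high, and "infers" means $C$-infers.

**Definition 5.1** A string $\eta b$, where $b\in\omega$, is an *error* of a member $M$ if

- $M^B(\eta b)\ne M^B(\eta)$, when $C$ is $EX$ or $LIMEX$;
- $\varphi_{M^B(\eta)}(|\eta|)\downarrow\ne b$, when $C$ is $BC$.

In case (F), $\eta b$ is also an error if $M^B(\eta b)$ queries a number that was not queried on any $\eta'\preceq\eta$.

$M$ is *locked at $\sigma$ on $\Gamma$* if $\sigma\Gamma^+$ contains no error of $M$. Let $k(\Gamma)$ be the maximum, over all $\sigma\in\omega^*$, of the number of members locked at $\sigma$ on $\Gamma$.

These notions have the following properties.

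(I) The set of errors of $M$ is r.e. in $B$.

(II) If $M$ infers $f$, then only finitely many prefixes of $f$ are errors of $M$.

(III) If $M$ is locked at $\sigma$ on $\Gamma$, then it is locked at each $\tau\in\sigma\Gamma^*$ on each subset of $\Gamma$.

(IV) If $M$ is locked at $\sigma$ on $\Gamma$ and $|\Gamma|\ge2$, then $M$ infers at most one function in $\sigma\Gamma^\omega$.

Only (IV) needs comment. For $EX$ and $LIMEX$, the output of $M$ is constant on $\sigma\Gamma^*$. For $BC$, $\varphi_{M^B(\eta)}(|\eta|)$ diverges for every $\eta\in\sigma\Gamma^*$, since any value would differ from some $b\in\Gamma$.

In case (F) we also need to recognize errors without the oracle. Given $\beta$ and $\eta$, run $M$ on all prefixes of $\eta$, answering queries from $\beta$. Enumerate $\eta$ into $U(M,\beta)$ if some run asks a query $\ge|\beta|$, or if all runs halt and $\eta$ is an error according to these runs. The sets $U(M,\beta)$ are uniformly r.e. For $\beta\prec B$ we have
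$$\eta\in U(M,\beta)\iff \eta\text{ is an error of }M,\text{ or }M^B\text{ queries a number}\ge|\beta|\text{ on a prefix of }\eta.\tag{$\dagger$}$$

**Lemma 5.2** *Let $\Gamma\neq\emptyset$ be r.e. and let $\rho_0,\rho_1,\dots$ be a recursive sequence of strings. Let $J$ be a set of members, none of which is locked on $\Gamma$ at any string in $\bigcup_e\rho_e\Gamma^*$. Then there are uniformly recursive functions $f_e\in\rho_e\Gamma^\omega$ such that no member of $J$ infers any $f_e$.*

**Proof:** Fix $b\in\Gamma$. If $J=\emptyset$, take $f_e=\rho_eb^\omega$. Otherwise we construct, effectively in $i$ and $e$, a chain $\rho_e=\tau_0\preceq\tau_1\preceq\cdots$ in $\rho_e\Gamma^*$. Lemma 3.2 will supply one $i$ such that $f_e=\bigcup_s\tau_s$ works for every $e$.

*Case (F).* Call the pairs $(M,\beta)$ with $M\in J$ *requirements*, and identify them effectively with numbers. A requirement is *true* if $\beta\prec B$.

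At stage $s$, using $s$ steps of the enumerations involved, look for a requirement $r=(M,\beta)\le|W_{i,s}|$ not yet served and a string
$$\eta\in U(M,\beta)\cap\tau_s\Gamma^*\quad\text{with }|\eta|>|\beta|.$$
If there are any, take the first such $r,\eta$, declare $r$ *served*, and put $\tau_{s+1}=\eta$. Otherwise put $\tau_{s+1}=\tau_s$. Let
$$P=\{i:\text{for every }e,\text{ every true }r\le|W_i|\text{ is served in the construction for }i,e\}.$$
The oracle $B$ decides whether $r$ is true, and $K\le_T B$ decides whether $r\le|W_i|$ and whether $r$ is ever served. So $\overline P$ is r.e. in $B$.

Suppose $W_i$ is finite. Then only finitely many requirements are served, and the chain has a final value $\tau$. Let $r=(M,\beta)\le|W_i|$ be true. Since $M$ is not locked at $\tau b^{|\beta|}$, it has an error in $\tau b^{|\beta|}\Gamma^+$. By ($\dagger$) this error eventually appears in $U(M,\beta)$. If $r$ were never served, the construction would therefore act again. Hence $FIN\subseteq P$.

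By Lemma 3.2 with $X=B$, fix $i\in P$ with $W_i$ infinite. For every $e$, all true requirements are served. Thus $f_e$ is total, and for all $M\in J$ and $\beta\prec B$ it has a prefix in $U(M,\beta)$ longer than $\beta$. By ($\dagger$), $M$ has infinitely many errors or unbounded queries along $f_e$. So $M$ does not infer $f_e$.

*Case (R).* Let $\tau\in\bigcup_e\rho_e\Gamma^*$. Treating the members of $J$ one after another, we obtain a word $w\in\Gamma^+$ such that each of them has an error $\eta$ with $\tau\prec\eta\preceq\tau w$. By (I), a search with oracle $B$ finds such a word; call it $\Psi^B(\tau)$. The candidates are drawn from a recursive enumeration of $\Gamma^+$, so every output of $\Psi$, with any oracle, lies in $\Gamma^+$.

Let $w(\tau,s)=\Psi^{B_s}(\tau)$ if this computation halts within $s$ steps, and $w(\tau,s)=b$ otherwise. Call $(\tau,s)$ *settled* if it halts within $s$ steps and $B_s$ agrees with $B$ on all its queries. This property is recursive in $B$, and for each $\tau\in\bigcup_e\rho_e\Gamma^*$ it holds for all large $s$. If $(\tau,s)$ is settled, then $w(\tau,t)=\Psi^B(\tau)$ for all $t\ge s$, because $B_s\subseteq B_t\subseteq B$.

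Put $\tau_{s+1}=\tau_s\,w(\tau_s,s)$ if $W_{i,s+1}\ne W_{i,s}$, and $\tau_{s+1}=\tau_s$ otherwise. Let
$$P=\{i:\text{for every }e,\text{ the chain for }i,e\text{ has }(\tau_s,s)\text{ settled for infinitely many }s\}.$$
This set is $\Pi_2^B$, so $\overline P$ is r.e. in $B'$. If $W_i$ is finite, each chain is eventually constant, so $i\in P$.

By Lemma 3.2 with $X=B'$, fix $i\in P$ with $W_i$ infinite. Then every $f_e$ is total. Whenever $(\tau_s,s)$ is settled, the first $t\ge s$ with $W_{i,t+1}\neq W_{i,t}$ satisfies $\tau_t=\tau_s$ and $\tau_{t+1}=\tau_t\Psi^B(\tau_t)$. There are infinitely many such $t$. So each member of $J$ has infinitely many errors along $f_e$, and by (II) it does not infer $f_e$. ∎

**Lemma 5.3** *Let $\Gamma\subseteq A$, $|\Gamma|\ge2$ and $a\notin A$. In case (F), assume that $\Gamma$ is finite and the team infers $S_A^*$. In case (R), assume that $\Gamma$ is r.e. and the team infers $S_A$. Then*
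$$k(\Gamma\cup\{a\})<k(\Gamma).$$

**Proof:** Put $\Delta=\Gamma\cup\{a\}$. If the inequality fails, some set $I$ of $k(\Gamma)$ members is locked on $\Delta$ at some $\sigma$. By (IV) these members infer only finitely many functions in $\sigma\Delta^\omega$. Lengthen $\sigma$ within $\sigma\Delta^*$ so that it is a prefix of none of these functions. Now the members of $I$ infer nothing in $\sigma\Delta^\omega$.

By (III), all members of $I$ are locked on $\Gamma$ at every $\tau\in\sigma\Delta^*$. By the definition of $k(\Gamma)$, no other member is locked on $\Gamma$ at such a $\tau$. Let $c=N_A(\sigma)$, and apply Lemma 5.2 to the other members and the strings
$$\rho_e=\sigma a^{\max(e-c,\,0)}.$$
We obtain uniformly recursive functions $f_e\in\rho_e\Gamma^\omega\subseteq\sigma\Delta^\omega$, none of which is inferred by any member of the team.

By the Recursion Theorem there is $e\ge c$ with $\varphi_e=f_e$. Since $a\notin A$ and $\Gamma\subseteq A$, we have $N_A(f_e)=c+(e-c)=e$. So $f_e\in S_A$, and $f_e\in S_A^*$ if $\Gamma$ is finite. This contradicts the assumption on the team. ∎

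## 6 The $*$-degrees

**Theorem 6.1** [9, Theorem 5.5] *Let $A,B\ge_T K$ and $n\ge1$. Then each of the conditions below implies all the others.*

(1) $A\le_T B$ *or* $K'\le_T B$.

(2) $EX[A*]\subseteq EX[B*]$.

(3) $BC[A*]\subseteq BC[B*]$.

(4) $LIMEX[A*]\subseteq LIMEX[B*]$.

(5) $[1,n]EX[A*]\subseteq[1,n]EX[B*]$.

(6) $[1,n]BC[A*]\subseteq[1,n]BC[B*]$.

**Proof:** (1 ⇒ 2–6) This is Lemma 3.1.

(2–6 ⇒ 1) Assume one of (2)–(6) and $K'\not\le_T B$. Let $D$ be the infinite set $A\oplus\overline A$. Since $S_D^*\in EX[A*]$, some team infers $S_D^*$ with finitely many queries to $B$, and we are in case (F).

Among the finite $\Gamma\subseteq D$ with $|\Gamma|\ge2$, choose one that minimizes $k(\Gamma)$. Then for all $a$,
$$a\in D\iff k(\Gamma\cup\{a\})\ge k(\Gamma).$$
The forward implication holds by minimality, and the converse by Lemma 5.3.

The right side says that some $k(\Gamma)$ members are locked on $\Gamma\cup\{a\}$ at some common string. To see that this is r.e. in $B$, observe that for finite $\Delta$,
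$$M\text{ is locked at }\sigma\text{ on }\Delta\iff(\exists\beta\prec B)\;[\,U(M,\beta)\cap\sigma\Delta^+=\emptyset\,].$$
Indeed, $U(M,\beta)$ contains all errors of $M$ by ($\dagger$), which gives the backward implication. Conversely, a locked machine queries on $\sigma\Delta^+$ only numbers that it queried on prefixes of $\sigma$. So by ($\dagger$), any $\beta\prec B$ covering these numbers is a witness.

The condition in brackets is decidable in $K\le_T B$. Thus $D=A\oplus\overline A$ is r.e. in $B$, and $A\le_T B$. ∎

**Remark:** The hypothesis $A\ge_T K$ was not used. The witness $S_D^*$ lies in $EX[A*]$ and serves for all team sizes, whereas the team witness in [9, Theorem 5.5] depends on $n$.

## 7 The r.e. degrees

**Theorem 7.1** [9, Theorem 7.1] *Let $A,B$ be r.e. and $n\ge1$. Then each of the conditions below implies all the others.*

(1) $A\le_T B$ *or $B$ is high.*

(2) $EX[A]\subseteq EX[B]$.

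(3) $BC[A]\subseteq BC[B]$.

(4) $LIMEX[A]\subseteq LIMEX[B]$.

(5) $[1,n]EX[A]\subseteq[1,n]EX[B]$.

(6) $[1,n]BC[A]\subseteq[1,n]BC[B]$.

**Proof:** (1 ⇒ 2–6) This is Lemma 3.1.

(2–6 ⇒ 1) Assume one of (2)–(6) and that $B$ is not high. We may assume that $A$ is infinite. Since $S_A\in EX[A]$, some team with oracle $B$ infers $S_A$, and we are in case (R).

Fix a string $\sigma$ and a set $I$ of $k(A)$ members locked at $\sigma$ on the alphabet $A$. Then for all $a$,
$$a\notin A\iff\text{some member of }I\text{ has an error in }\sigma(A\cup\{a\})^+.$$
If $a\in A$, there is no such error by the choice of $I$. If $a\notin A$, Lemma 5.3 with $\Gamma=A$ gives $k(A\cup\{a\})<|I|$, so there is one.

By (I), and because $A$ is r.e., the right side is r.e. in $B$. Thus both $A$ and $\overline A$ are r.e. in $B$, and $A\le_T B$. ∎

**Remark:** In both theorems the witnesses can be made $\{0,1\}$-valued, the setting used for instance in [2]. Replace each $f$ by $0^{f(0)}10^{f(1)}1\cdots$. Prefixes, programs and $K$-programs translate effectively in both directions without oracle queries, so learnability is unchanged under every criterion above.

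## 8 Conclusion and an open problem

Both characterizations follow from one fact: a letter outside $A$ lowers the number of machines that can be locked. For finitely many queries we apply it to a finite alphabet that minimizes this number. For r.e. oracles we apply it to $A$ itself.

We have not treated the other results of [9], such as the refinement to one mindchange or the results on language learning. That paper also reproves the theorem of Slaman and Solovay [11] on the trivial EX-degree, by way of a priority argument of Haught [10]. We do not know whether the classes $S_D$ with $D\le_T A$ lead to a shorter proof of that theorem.

## References

[1] L. Adleman, M. Blum. Inductive inference and unsolvability. *Journal of Symbolic Logic*, 56:891–900, 1991.

[2] G. Barmpalias, N. Fang, F. Stephan. Equivalences between learning of data and probability distributions, and their applications. arXiv:1801.02566, 2018.

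[3] R. Beigel, W. Gasarch, J. Gill, J. Owings. Terse, superterse and verbose sets. *Information and Computation*, 103:68–85, 1993.

[4] L. Blum, M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[5] J. Case, C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.

[6] P. Cholak, R. Downey, L. Fortnow, W. Gasarch, E. Kinber, M. Kummer, S. Kurtz, T. Slaman. Degrees of inferability. In: *Proceedings of COLT 1992*, pp. 180–192.

[7] L. Fortnow, W. Gasarch, S. Jain, E. Kinber, M. Kummer, S. Kurtz, M. Pleszkoch, T. Slaman, R. Solovay, F. Stephan. Extremes in the degrees of inferability. *Annals of Pure and Applied Logic*, 66:231–276, 1994.

[8] W. Gasarch, M. Pleszkoch. Learning via queries to an oracle. In: *Proceedings of COLT 1989*, pp. 214–229.

[9] M. Kummer, F. Stephan. On the structure of degrees of inferability. *Journal of Computer and System Sciences*, 52:214–238, 1996. Preliminary version in: *Proceedings of COLT 1993*, pp. 117–126.

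[10] C. Haught. The degrees below a 1-generic degree $<\mathbf 0'$. *Journal of Symbolic Logic*, 51:770–777, 1986.

[11] T. Slaman, R. Solovay. When oracles do not help. In: *Proceedings of COLT 1991*, pp. 379–383.

[12] C. Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM*, 29:1144–1165, 1982.

[13] R. Soare. *Recursively Enumerable Sets and Degrees.* Springer-Verlag, Berlin, 1987.
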